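\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tU}{\widetilde{\mathcal{U}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\DT}{\mathbf{D}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Inter}{Int}

\title{Activation Patterns and Local Dimension\\
in Deep ReLU Networks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed sample, the outputs of a ReLU network have a local dimension: the rank of
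their differential with respect to the parameters. Bona-Pellissier, Malgouyres and
Bachoc proved that, outside a closed null set, the activation pattern determines this
dimension.

We give a self-contained proof of their theorem in half a page. It reads both the pattern
and the rank from the signs of one finite family of analytic functions. No region boundary
is studied, and no function has to be shown to be nonzero. As a result, the same proof
covers networks with shared weights or without biases.

For shallow univariate networks, we also obtain an exact formula for the local dimension.
It sharpens the bounds of the same authors, and we correct their statement at parameters
where an output weight vanishes.
\end{abstract}

\section{Introduction}

Section~\ref{sec:role} presents the theorem we are interested in, and
Section~\ref{sec:signs} the idea of the new proof. The contributions are listed in
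Section~\ref{sec:contrib} and compared with the literature in Section~\ref{sec:related}.

\subsection{On the Role of the Local Dimension}\label{sec:role}

A network with many parameters may have few ways of changing its predictions $f_\theta(X)$
on a sample $X$. To first order, their number is the \emph{local dimension}
\[
\rk \DT f_\theta(X),
\]
where the differential is taken with respect to $\theta$. \citet{BMB24} propose this number
as a measure of regularity, and relate it to flat minima and to saddle-to-saddle dynamics.
Their analysis rests on their Theorem~1. It divides the parameter space, up to a closed null
set, into finitely many open sets, each with its own activation pattern and a constant local
dimension. This is what makes the constant rank theorem applicable at almost every parameter.

\subsection{Patterns and Ranks as Sign Conditions}\label{sec:signs}

The theorem excludes two kinds of parameters: those where the pattern changes, and those
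where the rank drops. The original proof handles them separately. It shows, for one input,
that the pre-activations vanish on a null set, and identifies this set with a union of
topological boundaries. It transfers this description to a sample. It then selects a nonzero
minor of the Jacobian in each region and combines the exceptional sets.

We treat the two kinds as one. Freezing the gates of the network in all possible ways gives
finitely many networks, each analytic on the whole parameter space. Their pre-activations
and the minors of their Jacobians form a finite family of analytic functions. At almost every
parameter, a member of this family can vanish only if it vanishes identically. For the
pre-activations, this says that the pattern is locally constant. For the minors, it says that
the rank is maximal.

\subsection{Main Contributions and Organization of the Paper}\label{sec:contrib}

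\begin{itemize}
\item We reprove Theorem~1 of \citet{BMB24} for every architecture, every sample and every
analytic output activation (Theorem~\ref{thm:main}, Section~\ref{sec:rank}). The proof has
one lemma, a classical fact whose three-line proof is included. Example~\ref{ex:necessary}
shows that the theorem implies this fact.
\item With no further argument, the theorem extends to networks whose weights are constrained,
such as convolutional networks (Corollary~\ref{cor:ext}, Section~\ref{sec:rank}).
\item In Section~\ref{sec:shallow}, we compute the local dimension of shallow univariate
networks exactly (Theorem~\ref{thm:shallow}). The proof takes two paragraphs and yields a
corrected and sharper form of Theorem~7 of \citet{BMB24}.
\end{itemize}
Notations are fixed in Section~\ref{sec:notations}. The proofs are gathered in
Appendices~\ref{app:rank} and~\ref{app:shallow}.

\subsection{Related Works}\label{sec:related}

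The local dimension goes back to \citet{BMB22} and to \citet{GLMW}, who call it the batch
functional dimension and establish the piecewise polynomial structure of ReLU networks.
Theorem~\ref{thm:main} is due to \citet{BMB24}, and we know of no other proof of the full
statement.

The ingredients we use are all known. The network with frozen gates, seen as a polynomial map
on the whole parameter space, appears in \citet[Section~2.2]{AM25}. For a scalar linear
output, \citet{GL24} identify the local dimension, almost everywhere, with the rank of a
matrix of polynomials. Among later works, the closest is \citet[Lemmas~6.2 and~6.3]{FFW26}.
For networks with a linear output and no biases, they use the stability of the pattern where
no pre-activation vanishes, and they describe by minors the set where the rank of a frozen map
drops. Almost sure stability of the pattern is also established by \citet{PC26} and
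\citet{Ver26}. A proof of Theorem~\ref{thm:main} assembled from these arguments still has two
exceptional sets, and must exhibit nonzero functions that vanish on each of them.

The device that spares us this step is the alternative for an analytic test: either it
vanishes identically, or its zeros form a null set \citep{Mit20}. \citet{LYRY20} use it to
prove that piecewise analytic functions are differentiable almost everywhere, and
\citet[Lemma~A.1]{Arm26} uses its affine version for patterns in the input space. Our
contribution is to apply it once, to the pre-activations and the minors of all frozen networks
together. Almost everywhere analyticity for more general architectures is studied by
\citet{CG25}.

Finally, \citet{KMTM23} study when shallow networks have a Jacobian of full rank. The first
paragraph of Appendix~\ref{app:shallow} follows their observation that nonzero output weights
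do not affect the rank. They also note that univariate activation patterns are step vectors.

\section{ReLU Networks and Notations}\label{sec:notations}

We describe the networks in Section~\ref{sec:pred} and their activation patterns in
Section~\ref{sec:patterns}.

\subsection{Architecture and Prediction}\label{sec:pred}

Fix a depth $L\geq 2$, positive widths $N_0,\dots,N_L$, and a real analytic output activation
$\sigma_L:\RR^{N_L}\to\RR^{N_L}$, such as the identity or the softmax. A parameter
$\theta\in\RR^W$ consists of matrices $w^\ell\in\RR^{N_\ell\times N_{\ell-1}}$ and column
vectors $b^\ell\in\RR^{N_\ell}$, for $1\leq\ell\leq L$.

Fix also a sample $X\in\RR^{N_0\times n}$, with $n\geq1$ columns $x^{(1)},\dots,x^{(n)}$. Let
$\One\in\RR^{1\times n}$ be the row of ones, and let $\sigma(t)=\max(t,0)$ act entrywise. The
pre-activations $Z^\ell=Z^\ell(\theta)$ and the prediction are
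\begin{equation}\label{eq:net}
Z^1=w^1X+b^1\One,\qquad
Z^{\ell+1}=w^{\ell+1}\sigma(Z^\ell)+b^{\ell+1}\One,\qquad
f_\theta(X)=\sigma_L(Z^L),
\end{equation}
where $\sigma_L$ acts on each column. We identify the differential $\DT f_\theta(X)$ with its
$nN_L\times W$ Jacobian matrix. The minor of order $0$ of a matrix is $1$.

\subsection{Activation Patterns}\label{sec:patterns}

A \emph{pattern} is any tuple $\Delta=(\Delta^1,\dots,\Delta^{L-1})$ with
$\Delta^\ell\in\{0,1\}^{N_\ell\times n}$. The \emph{activation pattern} of $\theta$ is
$a(\theta)=(a^1(\theta),\dots,a^{L-1}(\theta))$, where $a^\ell(\theta)$ has a $1$ exactly at
the entries where $Z^\ell(\theta)\geq0$. With $\odot$ the entrywise product,
\begin{equation}\label{eq:gate}
\sigma(Z^\ell(\theta))=a^\ell(\theta)\odot Z^\ell(\theta).
\end{equation}

\section{Rank Properties}\label{sec:rank}

We now state the main theorem, comment on it, and give two examples. Let
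$\Delta_1,\dots,\Delta_p$ be the patterns $\Delta$ for which
$\{\theta \mid a(\theta)=\Delta\}$ has a nonempty interior, and set
\[
\tU_j=\Inter\{\theta \mid a(\theta)=\Delta_j\},\qquad
r_j=\max_{\theta\in\tU_j}\rk\DT f_\theta(X),\qquad
\cU_j=\{\theta\in\tU_j \mid \rk\DT f_\theta(X)=r_j\}.
\]
The differential exists on $\tU_j$ by Item~6 below, which is proved first.

\begin{thm}[\citealp{BMB24}]\label{thm:main}
For every architecture and every sample as in Section~\ref{sec:notations}:
\begin{enumerate}
\item the sets $\cU_j$ are nonempty and pairwise disjoint;
\item the activation pattern is constant on each $\tU_j$, with different values for
different $j$;
\item the local dimension equals $r_j$ throughout $\cU_j$;
\item each $\cU_j$ is open;
\item the complements of $\bigcup_j\tU_j$ and of $\bigcup_j\cU_j$ are closed and
Lebesgue null;
\item on each $\tU_j$, the map $\theta\mapsto f_\theta(X)$ is analytic, and if
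$\sigma_L=\mathrm{Id}$ it is a polynomial of degree at most $L$.
\end{enumerate}
\end{thm}

Appendix~\ref{app:main} contains the proof. The original wording of Item~6, ``degree $L$'',
has to be read as an upper bound: if the last hidden layer is inactive on the whole sample,
then $Z^L=b^L\One$.

The proof uses the \emph{frozen network} of a pattern $\Delta$, defined for all
$\theta\in\RR^W$ by
\begin{equation}\label{eq:frozen}
Z^1_\Delta=w^1X+b^1\One,\qquad
Z^{\ell+1}_\Delta=w^{\ell+1}(\Delta^\ell\odot Z^\ell_\Delta)+b^{\ell+1}\One,\qquad
F_\Delta=\sigma_L(Z^L_\Delta).
\end{equation}
It matters that these maps are defined everywhere. On a disconnected open set, an analytic
function can vanish on one component without vanishing identically, and the regions $\tU_j$
can be disconnected.

\begin{ex}
Take widths $(1,1,1,1)$, $X=(0,1)$ and $\Delta=((1,1),(0,1))$. This pattern forces
$w^1w^2>0$. Its region contains the parameters with $(w^1,b^1,w^2,b^2)$ equal to
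$(1,2,1,-\frac52)$ or to $(-1,2,-1,\frac32)$, so it is disconnected.
\end{ex}

The only analytic input of the proof is that the zero set of a nonzero analytic function on
$\RR^m$ is null. The next example shows that any proof of the theorem also proves this fact.

\begin{ex}\label{ex:necessary}
Let $h\not\equiv0$ be analytic on $\RR^m$. Take widths $(1,1,m)$, $X=(0)$ and
\[
\sigma_2(y)=\Bigl(\int_0^{y_1}h(t,y_2,\dots,y_m)\,dt,\ y_2,\dots,y_m\Bigr),
\]
whose Jacobian determinant is $h$. On the region $\tU_j=\{b^1<0\}$ we have
$f_\theta(X)=\sigma_2(b^2)$. Hence $r_j=m$ and
$\tU_j\setminus\cU_j=\{b^1<0,\ h(b^2)=0\}$. By Item~5 and Fubini's theorem, $\{h=0\}$ is null.
\end{ex}

The proof of Theorem~\ref{thm:main} gives two further statements, as explained in
Appendix~\ref{app:cor}.

\begin{coro}\label{cor:ext}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item We have $\rk\DT F_{\Delta_j}\leq r_j$ on all of $\RR^W$, with equality almost everywhere.
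\item Let $\phi:\RR^d\to\RR^W$ be analytic, and define the regions and ranks in $\RR^d$ from
$\eta\mapsto a(\phi(\eta))$ and $\eta\mapsto f_{\phi(\eta)}(X)$. Then
Theorem~\ref{thm:main} still holds, the polynomial assertion being made only for affine $\phi$.
\end{enumerate}
\end{coro}

By the first item, $r_j$ is almost surely the rank of $\DT F_{\Delta_j}$ at a Gaussian
parameter, which need not lie in $\tU_j$. The second item allows shared weights, fixed layers
and the removal of biases. In such networks a pre-activation may vanish on an open set, so one
cannot simply discard the zeros of the pre-activations.

\section{The Local Dimension in the Shallow Case}\label{sec:shallow}

Take widths $(1,N_1,1)$, $\sigma_2=\mathrm{Id}$ and $x^{(1)}<\dots<x^{(n)}$, and write
\[
f_\theta(x)=c+\sum_{k=1}^{N_1}v_k\,\sigma(w_kx+b_k).
\]
Fix $j$. The pattern $\Delta_j$ is an $N_1\times n$ matrix, whose rows we denote by
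$\delta_1,\dots,\delta_{N_1}$. Let $\cA$ be the set of its distinct columns, and let
$\cA_2\subseteq\cA$ be the set of those that occur at least twice.

\begin{thm}\label{thm:shallow}
Let $S$ be the span of $\One$ and of the vectors $\delta_k$ and $\delta_k\odot X$, for
$1\leq k\leq N_1$. Then
\[
r_j=\dim S=|\cA|+\dim\Span\cA_2,
\qquad\text{and in particular}\qquad |\cA|\leq r_j\leq2|\cA|.
\]
Every $\theta\in\tU_j$ whose output weights $v_k$ are all nonzero belongs to $\cU_j$.
\end{thm}

Appendix~\ref{app:shallow} contains the proof.

Theorem~7 of \citet{BMB24} gives the bounds $\frac12|\cA|\leq r_j\leq2|\cA|$. It also gives a
rank formula, which is $\dim S$ with other generators. For $n\geq2$, the two ramps attached
there to neuron $k$ are $\pm\delta_k\odot(X-t\One)$ for two distinct values of $t$, so they
have the same span as $\delta_k$ and $\delta_k\odot X$. For $n=1$, both formulas give $1$.
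That theorem further asserts that the formula holds on all of $\tU_j$, so that $\cU_j=\tU_j$.
This can fail when an output weight vanishes.

\begin{ex}
Take $N_1=1$, $X=(0,1,2)$ and $(w_1,b_1)=(2,-1)$. The pattern is locally equal to $(0,1,1)$,
so $r_j=2+1=3$. At $v_1=0$, the only nonzero partial derivatives of $f_\theta(X)$ are $\One$
and $(0,1,3)$, and the rank is $2$.
\end{ex}

\section{Conclusion and Perspectives}

The decomposition of \citet{BMB24} follows from one observation: activation patterns and
Jacobian ranks are decided by the signs of finitely many analytic functions on the whole
parameter space. The argument uses neither the biases nor the independence of the weights.
It identifies $r_j$ with the generic rank of a frozen network, which we evaluated for shallow
univariate networks. We have no comparable combinatorial formula for deep networks, and
finding one is a natural next step.

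\appendix

\section{Proofs of Section~\ref{sec:rank}}\label{app:rank}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main} and Corollary~\ref{cor:ext} in
Appendix~\ref{app:cor}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The following lemma is classical \citep[see][]{Mit20}.

\begin{lem}\label{lem:generic}
Let $\cH$ be a finite set of analytic functions $\RR^W\to\RR$. For almost every $\theta$, each
$h\in\cH$ that vanishes at $\theta$ vanishes identically.
\end{lem}

\begin{proof}
It suffices to show that the closed set $\{h=0\}$ is null when $h(\theta_0)\neq0$ for some
$\theta_0$. On each line through $\theta_0$, the function $h$ is a nonzero analytic function of
one variable, so it has at most countably many zeros. Integration in polar coordinates around
$\theta_0$ then gives $\{h=0\}$ measure zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
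By \eqref{eq:frozen}, the entries of $Z^\ell_\Delta$ are polynomials in $\theta$ of degree at
most $\ell$, so $F_\Delta$ is analytic on $\RR^W$. By \eqref{eq:gate}, the recursions
\eqref{eq:net} and \eqref{eq:frozen} agree as long as the patterns do:
\begin{equation}\label{eq:agree}
a^k(\theta)=\Delta^k\ \text{ for all } k<\ell
\quad\Longrightarrow\quad Z^\ell(\theta)=Z^\ell_\Delta(\theta).
\end{equation}

\emph{Items 1--4 and 6.} By \eqref{eq:agree}, $f_\theta(X)=F_{\Delta_j}(\theta)$ on the open
set $\tU_j$. This proves Item~6, and gives $\DT f_\theta(X)=\DT F_{\Delta_j}(\theta)$ there.
Items~1--3 restate the definitions. The set $\cU_j$ is the part of $\tU_j$ where some minor of
order $r_j$ of $\DT F_{\Delta_j}$ is nonzero, so it is open.

\emph{Item 5.} Both complements are closed and the first is contained in the second, so we
only need almost every $\theta$ to lie in some $\cU_j$. Let $\cH$ consist of the entries of all
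the $Z^\ell_\Delta$ and the minors of all the $\DT F_\Delta$, over all patterns. Take $\theta$
as in Lemma~\ref{lem:generic}, and now let $\Delta=a(\theta)$.

Each $h\in\cH$ is identically zero or nonzero at $\theta$, so all of them have constant sign
on some ball $B$ around $\theta$. Let $\theta'\in B$. If $a(\theta')$ agrees with $\Delta$
before a hidden layer $\ell$, then by \eqref{eq:agree}
$Z^\ell(\theta')=Z^\ell_\Delta(\theta')$ has the signs of
$Z^\ell_\Delta(\theta)=Z^\ell(\theta)$, so $a(\theta')$ also agrees with $\Delta$ at layer
$\ell$. Hence $a=\Delta$ on $B$. Thus $\Delta=\Delta_j$ and $\theta\in\tU_j$ for some $j$.

Finally, let $r=\rk\DT F_\Delta(\theta)$. The minors of order $r+1$ of $\DT F_\Delta$ vanish
at $\theta$, hence everywhere. The rank therefore never exceeds $r$, so $r=r_j$ and
$\theta\in\cU_j$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ext}}\label{app:cor}

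The nonempty open set $\tU_j$ contains a point $\theta$ as in Lemma~\ref{lem:generic}, for the
family $\cH$ above. The last paragraph of the preceding proof shows that
$\rk\DT F_{\Delta_j}\leq r_j$ everywhere, with equality at $\theta$. Some minor of order $r_j$
is thus nonzero at $\theta$, and by the lemma it is nonzero almost everywhere. This is the
first item.

For the second, read the preceding proof on $\RR^d$, with $Z^\ell_\Delta\circ\phi$ and
$F_\Delta\circ\phi$ in place of $Z^\ell_\Delta$ and $F_\Delta$. These maps are analytic,
\eqref{eq:agree} still holds, and an affine $\phi$ does not increase degrees. The proof uses
nothing else. \qed

\section{Proof of Theorem~\ref{thm:shallow}}\label{app:shallow}

On $\tU_j$ we have $f_\theta(X)=c\One+\sum_kv_k(w_k\,\delta_k\odot X+b_k\delta_k)$. Its partial
derivatives are
\[
\One,\qquad v_k\delta_k,\qquad v_k\,\delta_k\odot X,\qquad w_k\,\delta_k\odot X+b_k\delta_k .
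\]
They lie in $S$, and they span $S$ when no $v_k$ is zero. The nonempty open set $\tU_j$
contains such parameters, so $r_j=\dim S$ and all of them belong to $\cU_j$.

To compute $\dim S$, group the examples by their column in $\Delta_j$. Each row $\delta_k$ is
monotone, since $x\mapsto w_kx+b_k$ is. The groups are therefore consecutive intervals
$I_1,\dots,I_m$, with $m=|\cA|$. Let $C$ be the $m$-dimensional space of row vectors that are
constant on each group, and let $R\subseteq C$ be the row space of $\Delta_j$. For each $s<m$,
some row changes value between $I_s$ and $I_{s+1}$. Being monotone, it is the indicator of
$I_1\cup\dots\cup I_s$ or of its complement. Hence $\RR\One+R=C$, and the linear map
\[
R\longrightarrow S/C,\qquad u\longmapsto u\odot X+C,
\]
is onto. As the $x^{(i)}$ are distinct, $u\odot X\in C$ if and only if $u$ vanishes on every
group with at least two examples. So $\dim(S/C)$ equals the dimension of the restriction of $R$
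to these groups. This is the rank of the corresponding columns of $\Delta_j$, namely
$\dim\Span\cA_2$. The formula follows, and the bounds follow from
$0\leq\dim\Span\cA_2\leq|\cA|$. \qed

\end{document}
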